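# CORRELATED DISCRETE RESPONSES WITH SERIALLY INDEPENDENT COVARIATES: REDUCTION TO INDEPENDENT DATA AND OPTIMAL MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Theory for model selection in marginal models usually compares the dimension with the number of subjects $n$. We consider responses with finitely many values and covariate vectors that are independent and identically distributed (i.i.d.) over the $m$ visits of a subject. In this setting the dimension can be compared with $N=nm$, however the responses are correlated. If responses do not anticipate later covariates, the pooled and shuffled observations are within Kullback–Leibler divergence $O(m+\log N)$ of an i.i.d. sample. Under arbitrary within-subject dependence, the divergence is $O(m)$ after an arbitrarily small fixed fraction of the data is deleted or randomized. Neither bound involves the dimension or the regression model, so exponential error bounds for any procedure carry over from independent data. We apply this to the marginal logistic model with $p$ bounded, sub-Gaussian, well-conditioned covariates and a $q$-sparse coefficient vector of bounded norm. For $q\le\sqrt p$, the minimax squared error is of order $q\log p/N+1/n$ whenever this is small. Under further sparsity conditions, the smallest squared coefficient that permits exact selection is of order $\log p/N+1/n$. For independent standardized components and a few weak coefficients of size $b$, consistent selection requires $nb^2\to\infty$, and the threshold is then $Nb^2=8\log p$, as for independent data.

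*Key words and phrases:* Diverging number of parameters, Kullback–Leibler divergence, large cluster size, longitudinal data, minimax rate, model selection.

## 1. Introduction

A marginal model for longitudinal data describes each response given its covariates and leaves the dependence between responses unspecified. This is attractive for discrete outcomes, whose joint distribution has exponentially many parameters in the cluster size. The generalized estimating equation (GEE) of Liang and Zeger (1986) and the quadratic inference function (QIF) of Qu, Lindsay, and Li (2000) fit such models without a likelihood.

Cho and Qu (2013) introduced the penalized QIF with a diverging number $p$ of covariates, motivated in particular by discrete data with large clusters. They obtained the oracle property for $p=o(n^{1/4})$, where $n$ is the number of subjects. Wang, Zhou, and Qu (2012) and Fang, Ning, and Li (2020) allow $p>n$, but need both $\log p$ and the number $q$ of relevant covariates to be small relative to $n$.

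Two results for linear models let the cluster size $m$ enter the rate. Belloni et al. (2016) obtain squared error $q\log p/(n\iota)$, up to the argument of the logarithm. Their information index $\iota$ ranges from 1 to $m$ and is a minimum over covariates, so one random slope can make it of order 1. Li, Cai, and Li (2022) reach $q\log p/N$, with $N=nm$, in a linear mixed model whose random-effects design is known.

These results leave open how much is learned from additional visits when only the marginal model is trusted. Some condition on the covariates is needed, since identical visits add nothing. We assume that the covariate vector is drawn afresh at each visit. This is the simulation design of Cho and Qu (2013), and it arises when items or treatments are randomized at each occasion. Even then, dependence among the responses can inflate the variance of a score by a factor of $m$.

In this paper we show that the cost of dependence is additive. Once subject labels are discarded, the whole data set is within a Kullback–Leibler divergence of order $m$ from an i.i.d. sample. Theorem 1 gives this, with an extra $\log N$, for the unaltered data when responses do not anticipate later covariates. Theorem 2, the main result, gives it for arbitrary dependence after a small random perturbation or after thinning. A procedure that fails with probability $e^{-t}$ on independent data therefore fails with probability $O(m/t)$ on the processed data. No property of the procedure is used.

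For the sparse logistic model this leads to matching upper and lower bounds. Under the design conditions of Section 4, the minimax squared error is $q\log p/N+1/n$, so both $q$ and $\log p$ may far exceed the number of subjects. We also find the order of the signal needed for exact selection, and the exact constant for independent components and weak signals.

The closest comparison theorems known to us concern sampling without replacement (Stam (1978)) and shuffles of independent, non-identically distributed variables (Tang and Polyanskiy (2023); Han and Niles-Weed (2024)). The latter apply to clustered responses that are independent given a random effect, which we do not assume.

Our proof of Theorem 2 borrows three ideas. Symmetrization followed by contraction was used for random submatrices by Rudelson and Vershynin (2007), and we need a coupling form of the contraction principle (Ledoux and Talagrand (1991)). Measuring information about selector signs comes from Steinke and Zakynthinou (2020). The weighted supremum that closes one recursion is taken from Nishida (1977).

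Section 2 states the model and Section 3 gives the comparison theorems. Section 4 treats model selection and its implementation. Section 5 contains examples and Section 6 discusses limitations. Lemmas and proofs are collected in the Appendix.

## 2. Marginal Models for Longitudinal Data

There are $n$ independent subjects. Subject $i$ provides observations $(x_{ij},y_{ij})$, $j=1,\dots,m_i$, where the $m_i\le m$ are nonrandom and $N=\sum_i m_i$. Covariates take values in a standard Borel space, and responses in a set with $d\ge2$ elements. We assume the following.

(A) For each $i$, the covariates $x_{i1},\dots,x_{im_i}$ are independent with a common law $\nu$.

(B) There is a function $\pi$ such that $\Pr(y_{ij}=y\mid x_{ij}=x)=\pi(y|x)$ for all $i,j$.

Every observation then has the same law, which we call $P$. Condition (A) allows any dependence among the components of one covariate vector. Condition (B) does not condition on covariates from other visits. The joint law of a subject's responses may depend on all of its covariates in any way, and may differ between subjects.

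The QIF reduces subject $i$ to an extended score $g_i$. Its value is the squared length of the projection of $(1,\dots,1)^T$ onto the columns of $(g_1,\dots,g_n)^T$. It thus equals $n$ whenever the $g_i$ are linearly independent, regardless of $m$.

We work instead with a list $Z$ of observations in random order, without subject labels. If $Z$ has possibly random length $M$, put

$$D(Z,P)=E\,\mathrm{KL}\{\mathcal L(Z\mid M)\,\|\,P^M\},$$

where $\mathcal L$ denotes a law and KL the Kullback–Leibler divergence.

## 3. A New Reduction Method and Theory

In many longitudinal studies a response cannot depend on covariates that have not yet been drawn.

(C) Each $x_{ij}$ is independent of $\{(x_{il},y_{il}):l<j\}$.

This allows arbitrary random effects, serial dependence, and carry-over from earlier covariates.

**Theorem 1.** *Suppose* (A)–(C) *hold, and let $Z$ list all $N$ observations in uniformly random order. With $\bar m=\sum_i m_i^2/N$,*

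$$D(Z,P)\le(d-1)(\bar m+\log N).$$

A marginal model does not imply (C). A rater may see a whole batch of items before labeling any of them, and early responses can then disclose many bits about one later covariate. The next theorem places no restriction on the dependence.

**Theorem 2.** *Suppose* (A) *and* (B) *hold.*

(1) (*Small perturbation*) *Let $0<\epsilon<1$. Independently for each subject, with probability $\epsilon$ replace all its responses by independent uniform draws. Then delete each observation independently with probability $\epsilon$, and let $Z$ list the rest in uniformly random order. If $P_\epsilon$ is the law given by $\nu$ and $\pi_\epsilon=(1-\epsilon)\pi+\epsilon/d$, then*

$$D(Z,P_\epsilon)\le16(d/\epsilon)^3\,m.$$

(2) (*Thinning only*) *Suppose $\pi(y|x)\ge\kappa>0$ for all $x,y$. Keep each observation independently with probability $u\le\kappa/(150d)$, and let $Z$ list those kept in uniformly random order. Then $D(Z,P)\le m/2$.*

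Part (1) retains nearly all the information, which matters for exact thresholds. Part (2) leaves the marginal model unchanged. Neither bound depends on $n$ or $\nu$, and Section 5 shows that the order $m$ cannot be reduced.

**Corollary 1.** *Suppose $D(Z,P)\le D$.*

(1) *If a procedure fails with probability at most $e^{-t}$ under $P^M$ for every $M\ge M_0$, then on $Z$ it fails with probability at most $(D+\log2)/t+\Pr(M<M_0)$.*

(2) *If a statistic $T$ satisfies $P^M(T>A+Bt)\le e^{-t}$ for all $t>0$ and all possible $M$, then $E\{T(Z)-A\}_+\le2B(D+\log2)$.*

Squared-error bounds for independent data typically have the form $(\text{complexity}+t)/N$ at confidence $1-e^{-t}$. Corollary 1 replaces $t$ by a multiple of $m$ and does not change the complexity term.

## 4. Model Selection and Its Implementation

Until Section 4.4, responses are binary, $m_i=m$, $p\ge2$ and $q\ge1$. Let $\mu(s)=e^s/(1+e^s)$, let $\|\cdot\|$ be the Euclidean norm, and fix $K\ge1$.

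(D) Condition (B) holds with $\pi(1|x)=\mu(x^T\beta^*)$, where $\beta^*\in\mathbf R^p$ has $\|\beta^*\|\le K$ and support $S$ of size at most $q$.

(E) Under $\nu$, $\|x\|_\infty\le K$, and every unit vector $v$ satisfies $E(v^Tx)^2\ge1/K$ and $E\exp\{(v^Tx)^2/K^2\}\le2$.

### 4.1. Iterated penalization

We use the working-independence loss on the original, unperturbed data,

$$\ell(\beta)=\frac1N\sum_{i,j}\big\{\log(1+e^{x_{ij}^T\beta})-y_{ij}x_{ij}^T\beta\big\},$$

and the multi-stage scheme of Zhang (2013). Starting from $E_0=\emptyset$, set

$$\hat\beta^{(l)}\in\arg\min_\beta\Big\{\ell(\beta)+\lambda\sum_{k\notin E_{l-1}}|\beta_k|\Big\},\qquad E_l=\{k:|\hat\beta^{(l)}_k|>\theta\lambda\}.\tag{4.1}$$

Each step is convex, and $\hat\beta^{(1)}$ is the LASSO. The oracle estimator $\beta^o$ minimizes $\ell$ over vectors supported on $S$.

**Theorem 3.** *Suppose* (A), (D), *and* (E) *hold, and let $0<\delta<1$. There is a constant $C$, depending only on $K$, such that each of the following holds with probability at least $1-\delta$.*

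(1) (*Estimation*) *If $\lambda^2\ge C\log p/N$ and $q\lambda^2+1/(n\delta)\le1/C$, then*

$$\|\hat\beta^{(1)}-\beta^*\|^2\le C\{q\lambda^2+1/(n\delta)\}.$$

(2) (*Selection*) *Suppose $q^2\le N$, $\lambda^2\ge C\{\log p/N+1/(n\delta)\}$, $q\lambda^2\le1/C$, $\theta\ge C$, and $\min_{k\in S}|\beta_k^*|\ge3\theta\lambda$. Then $\beta^o$ exists, has support $S$, and equals $\hat\beta^{(l)}$ for all $l\ge2+\log_2q$.*

The tuning parameter in (1) can have the order used for $N$ independent observations. In both parts $\log p$ may exceed $n$, and in (1) so may $q$.

### 4.2. Optimality

The following bounds apply to all procedures, including those that use subject labels and working correlations.

**Theorem 4.** *Let $\nu$ satisfy* (E) *and let $q\le\sqrt p$. There is $c>0$, depending only on $K$, with the following properties.*

(1) *For every estimator there is a law satisfying* (A)–(D) *under which $\|\hat\beta-\beta^*\|^2\ge c\min(1,\,q\log p/N+1/n)$ with probability at least $1/4$.*

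(2) *If $0<b^2\le c\min(1,\,\log p/N+1/n)$, every selector errs with probability at least $1/4$ under some law satisfying* (A)–(D) *whose only non-zero coefficient equals $b$.*

### 4.3. An exact threshold

Exact thresholds for independent observations are studied by Scarlett and Cevher (2017), among others. Theorem 2(1) allows such a threshold to be transferred with its constant.

**Theorem 5.** *Suppose* (A) *and* (D) *hold, and the components of $x$ are independent with mean 0, variance 1, and absolute value at most $K$. Let $\beta^*$ have exactly $q$ non-zero entries, each equal to $\pm b$ with $b$ known. Let $p\to\infty$, $\log q=o(\log p)$, and $qb^2\to0$. Fix $\eta>0$.*

(1) *If $Nb^2\ge(8+\eta)\log p$ and $nb^2\to\infty$, a polynomial-time selector recovers $S$ with probability tending to 1, uniformly over $\beta^*$ and over all within-subject dependence.*

(2) *If $Nb^2\le(8-\eta)\log p$, no selector is uniformly consistent, even for independent responses.*

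(3) *If $nb^2\not\to\infty$, no selector is uniformly consistent over $\beta^*$ and the dependence.*

### 4.4. Unbalanced data and other covariates

Theorems 1 and 2 allow unequal cluster sizes. Theorem 3 does as well, with the same proof, if $1/n$ is replaced by $m/N$.

A discrete covariate with $d'$ levels, such as treatment arm, need not be independent over visits. If all observations have the same law and the remaining covariates satisfy (A), it can be counted as part of the response. Theorems 1 and 2 then apply under their stated conditions, with $dd'$ in place of $d$.

## 5. Examples

### 5.1. Binary response

In the simulations of Cho and Qu (2013), $n=400$ and $m=10$. For a binary study of this size satisfying (A)–(C), Theorem 1 gives $D(Z,P)\le18.3$ for every $p$. With subject labels retained, the divergence from independence can reach $3600\log2\approx2495$.

Both terms in Theorem 1 are needed. Let $\pi\equiv1/2$ and $T=\sum(2y-1)$, summed over the list. Under $P^M$ we have $E\exp\{T^2/(4M)\}\le\sqrt2$. If each subject repeats one fair coin, then $ET^2=N\bar m$, and inequality (A.1) below gives $D(Z,P)\ge\bar m/4-\log\sqrt2$. If each subject gives two opposite responses, then $T=0$. This event has probability at most $N^{-1/2}$ under $P^N$, so $D(Z,P)\ge\frac12\log N$.

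For the repeated coin with $m_i=m$, the lists of Theorem 2 satisfy

$$E(T^2\mid M)=M+(1-\epsilon)M(M-1)\frac{m-1}{N-1},$$

with $\epsilon=0$ in part (2). For fixed $\epsilon$ or $u$ and large $m$, the same argument bounds their divergence below by a multiple of $m$.

### 5.2. A random slope

Let $x$ be uniform on $\{-1,1\}^p$ and $y_{ij}=(1+\omega_ix_{ij1})/2$, where the $\omega_i$ are independent fair signs. Then (D) holds with $\beta^*=0$, and the first component of $\nabla\ell(\beta^*)$ has variance $1/(4n)$ for every $m$. The analogue of the index $\iota$ equals 1. An analysis that requires $\lambda\ge\|\nabla\ell(\beta^*)\|_\infty$ and concludes with $q\lambda^2$ cannot do better than $q/n$. In Theorem 3(1) the term $1/n$ is not multiplied by $q$ or by $\log p$.

## 6. Discussion

For discrete responses and serially independent covariates, the number of observations determines how large a model can be searched, and the number of subjects contributes one additive term.

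The results have limits. Condition (A) cannot simply be dropped, and continuous covariates with serial correlation need a separate theory. Our optimality statements concern the worst case over dependence. A good working correlation can do better for a particular law, and $\beta^o$ is not claimed to be efficient. The tuning parameters depend on $K$, and we do not analyze a data-driven choice. The constants in Theorem 2 are large. Finally, we do not know whether Theorem 2(2) extends to every fixed $u<1$ with a larger constant.

## Appendix: Proofs of Theorems and Lemmas

We write $I$ for mutual information and index observations by $a$. We often use the variational inequality

$$Ef(X)\le \mathrm{KL}\{\mathcal L(X)\|\mathcal L(X')\}+\log Ee^{f(X')}.\tag{A.1}$$

In particular, $Ef(W,Z,U)\le I(W;Z\mid U)$ whenever $Ee^{f(W',Z,U)}\le1$. Here, given $U$, $W'$ has the law of $W$ and is independent of $Z$.

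Lemmas 1 and 2 concern the following setting, in which $\pi\ge\kappa>0$. An *array* has $n$ independent subjects with at most $m$ observations each, and satisfies (A) and (B). The data $\mathcal D_i$ of subject $i$ also include an auxiliary variable $\omega_i$ that is independent of its covariates. The responses may depend on $\omega_i$.

Fix $u\in(0,1)$ and $w>0$. Give the observations independent marks $\tau_a$, uniform on $[0,u+w]$. An observation is *kept* if $\tau_a\le u$ and *hidden* otherwise. For $0\le t\le u$, let $Z_t$ consist of $(\omega_1,\dots,\omega_n)$, the unlabeled set $\{(\tau_a,x_a):\tau_a\le u\}$, and the responses $Y_t$ attached to marks below $t$. Put

$$F(t)=E\,\mathrm{KL}\Big\{\mathcal L(Y_t\mid Z_0)\,\Big\|\prod_{\tau_a<t}\pi(\cdot|x_a)\Big\}.$$

If the $\omega_i$ are constant and $u+w=1$, then $F(u)=D(Z,P)$ for the shuffled list $Z$ of kept observations, because its covariates are i.i.d.

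For $0<h\le w$, let $U=\{a:\tau_a>u+w-h\}$, and let $U_i$ be the part of $U$ in subject $i$. All observations in $U$ are hidden.

**Lemma 1.** *There are probability vectors $p_t(\cdot|x,z)$ and a function $\gamma$ such that $F(s)\le\int_0^s\gamma(t)\,dt$ and, for almost every $t$ and all $h\in(0,w]$,*

$$h\gamma(t)=E\sum_{a\in U}r(x_a,y_a,Z_t)=E\sum_{a\in U}\chi(x_a,Z_t).\tag{A.2}$$

*Here $r(x,y,z)=p_t(y|x,z)/\pi(y|x)-1$ and $\chi(x,z)=\sum_y\pi(y|x)r(x,y,z)^2\le1/\kappa$.*

**Proof.** Reveal the responses in the order of their marks. Given $Z_0$ and the earlier responses, the law of the response at mark $t$ and covariate $x$ is a measurable function $p_t(\cdot|x,z)$, where $z$ is $Z_t$ with that point removed. Write $Z_t^{-a}$ for $Z_t$ without observation $a$. By the chain rule,

$$F(s)=E\sum_{\tau_a<s}\log\frac{p_{\tau_a}(y_a|x_a,Z_{\tau_a}^{-a})}{\pi(y_a|x_a)}.$$

The law of $(x_a,y_a,Z_t^{-a})$ given $\tau_a=t$ equals the law of $(x_a,y_a,Z_t)$ given $a\in U$. Let $\mathbb M_t$ be the sum of these laws over $a$, divided by $u+w$. Then

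$$F(s)=\int_0^s\!\!\int\log(1+r)\,d\mathbb M_t\,dt,\qquad E\sum_{a\in U}\phi(x_a,y_a,Z_t)=h\int\phi\,d\mathbb M_t$$

for every bounded $\phi$. Take $\gamma(t)=\int r\,d\mathbb M_t$.

By the definition of $p_t$, the difference $1(y=y')-p_t(y'|x,z)$ integrates to zero under $d\mathbb M_t\,dt$ against every bounded function of $(t,x,z)$. Hence, for almost every $t$, $p_t$ is the conditional law of $y$ given $(x,z)$ under $\mathbb M_t$. Since $\sum_yp_tr=\chi$, (A.2) follows. ∎

A *message* of subject $i$ is a variable $W_i$ computed from $U$, $\mathcal D_i$, and private randomness, subject to one restriction: given $U$, it is independent of the pair formed by $\omega_i$ and the subject's covariates outside $U$. Let $J$ be the supremum of $\sum_iI(W_i;Z_t\mid U)$ over all choices of messages.

**Lemma 2.** *With $L=16d/\kappa$, we have $\gamma(t)\le L(m/w+J/h)$ whenever* (A.2) *holds.*

**Proof.** Write $Z=Z_t$ and $\Gamma=h\gamma(t)$. Let the $x_a'$ be fresh independent draws from $\nu$, and put $\Gamma'=E\sum_{a\in U}\chi(x_a',Z)$.

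*Step 1: comparing $\Gamma'$ with $\Gamma$.* The vector $(x_a)_{a\in U_i}$ is a message. Apply (A.1) with

$$f=\kappa\sum_{a\in U_i}\Big\{\tfrac12\int\chi(x,Z)\,d\nu(x)-\chi(x_a,Z)\Big\}.$$

The exponential condition holds because $e^{-s}\le1-s/2$ on $[0,1]$. Summing over $i$ gives

$$\Gamma'\le2\Gamma+2J/\kappa.\tag{A.3}$$

*Step 2: projection on single subjects.* For a response value $y$, put $g(x,z)=r(x,y,z)$ and

$$\bar g(x)=E\{g(x,Z)\mid U\},\qquad G_i(x)=E\{g(x,Z)\mid U,\mathcal D_i\}-\bar g(x),$$

suppressing the dependence on $y$. Each $(x_a,y_a)$ has law $P$ given $U$, and $\sum_y\pi r=0$. The terms $\bar g$ therefore contribute nothing to the first sum in (A.2), and

$$\Gamma\le\sum_yE\sum_i\sum_{a\in U_i}|G_i(x_a)|.\tag{A.4}$$

Let $V_y=E\sum_{a\in U}\{g(x_a,Z)^2+g(x_a',Z)^2\}$, so that $\sum_yV_y\le(\Gamma+\Gamma')/\kappa$.

Let $\hat G_i(x)=E\{g(x,Z)\mid\tau,\mathcal D_i\}-E\{g(x,Z)\mid\tau\}$, where $\tau$ collects all marks. Then $G_i=E(\hat G_i\mid U,\mathcal D_i)$. Subjects are independent given $\tau$, so Bessel's inequality gives $\sum_iE\{\hat G_i(x)^2\mid\tau\}\le E\{g(x,Z)^2\mid\tau\}$.

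Neither $Z$ nor $\hat G_i$ depends on the values of the hidden marks, and each hidden observation lies in $U$ with probability $h/w$. Let $n_i$ count the hidden observations of subject $i$. By Jensen's inequality, the Cauchy–Schwarz inequality, and $\sum n_i^2\le m\sum n_i$,

$$\begin{aligned}E\sum_i\sum_{a\in U_i}|G_i(x_a')|&\le\frac hwE\int\sum_in_i|\hat G_i|\,d\nu\\&\le\frac hw\Big[m\,E\Big\{\sum_in_i\int g(x,Z)^2d\nu(x)\Big\}\Big]^{1/2}\le\Big(\frac{hm}wV_y\Big)^{1/2}.\end{aligned}\tag{A.5}$$

*Step 3: constructing a message.* Take independent fair signs $\sigma_a$. Put $\tilde x_a=x_a$ if $\sigma_a=1$, and $\tilde x_a=x_a'$ otherwise. Then

$$E\sum_{a\in U_i}\{|G_i(x_a)|-|G_i(x_a')|\}=2E\sum_{a\in U_i}\sigma_a|G_i(\tilde x_a)|.\tag{A.6}$$

Condition on $U$. Let $\mathcal C_i$ consist of $\omega_i$, the subject's covariates outside $U$, and $(\tilde x_a)_{a\in U_i}$. These three parts are independent, and their joint law is the same for every value of the signs. So $(\sigma_a)_{a\in U_i}$ is uniform and independent of $\mathcal C_i$.

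We replace the signs one at a time while preserving this property. At the turn of $a$, condition on $\mathcal C_i$ and on the subject's other current signs. Let $c$ be a conditional median of $T=G_i(\tilde x_a)$. Replace $\sigma_a$ by $\xi_a=\mathrm{sign}(T-c)$, breaking ties at random so that $\xi_a$ is conditionally fair. The new sign vector is again uniform and independent of $\mathcal C_i$. As both $\sigma_a$ and $\xi_a$ are conditionally fair,

$$E\xi_aT=E|T-c|\ge E\sigma_a(|T|-|c|)=E\sigma_a|T|.\tag{A.7}$$

At the end, $W_i=(\xi_a,\tilde x_a)_{a\in U_i}$ is a message. We have $E\{g(x,Z)\mid U,\mathcal D_i,W_i\}=G_i(x)+\bar g(x)$, and $\xi_a$ is fair given $(U,\tilde x_a)$. Therefore

$$E\sum_{a\in U_i}\xi_aG_i(\tilde x_a)=E\sum_{a\in U_i}\xi_ag(\tilde x_a,Z).$$

Apply (A.1) with $f=\sum_{a\in U_i}\{s\xi_ag(\tilde x_a,Z)-s^2g(\tilde x_a,Z)^2/2\}$, $s>0$, and sum over $i$. Since $E\sum_{a\in U}g(\tilde x_a,Z)^2=V_y/2$,

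$$E\sum_{a\in U}\xi_ag(\tilde x_a,Z)\le\inf_{s>0}(J/s+sV_y/4)=(JV_y)^{1/2}.\tag{A.8}$$

*Step 4: conclusion.* By (A.4)–(A.8),

$$\Gamma\le\{(hm/w)^{1/2}+2J^{1/2}\}\sum_yV_y^{1/2}.$$

Put $B=5(d/\kappa)(hm/w+J)$. The Cauchy–Schwarz inequality and (A.3) give $\Gamma^2\le B(\Gamma+\Gamma')\le B(3\Gamma+B/5)$. Hence $\Gamma\le16B/5$, which is the claim. ∎

The next lemma involves only the $N$ i.i.d. covariates. Its first part is a form of restricted strong convexity (Negahban et al. (2012)). Let

$$R(\beta,\Delta)=\ell(\beta+\Delta)-\ell(\beta)-\nabla\ell(\beta)^T\Delta,\qquad H=E\{\mu'(x^T\beta^*)xx^T\}.$$

In Lemma 3 and the proofs of Theorems 3 and 4, the constants $c,C,\alpha>0$ depend only on $K$.

**Lemma 3.** *Under* (A), (D), *and* (E), *the eigenvalues of $H$ lie in $[c,C]$, and the following hold.*

(1) *Let $q\le k\le cN/\log p$. With probability at least $1-2e^{-cN}$, $R(\beta,\Delta)\ge\alpha\|\Delta\|^2$ whenever $\beta$ is supported on $S$, $\|\beta\|\le K+1$, $\|\Delta\|\le1$, and $\|\Delta\|_1\le\sqrt k\|\Delta\|$.*

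(2) *Let $q^2\le N$, $t\ge1$, and $\log p+t\le N$, and fix $v_1,\dots,v_p$ of norm at most 1. With probability at least $1-Ce^{-t}-e^{-\sqrt N}$, every $\Delta$ supported on $S$ satisfies*

$$\max_k|v_k^T\{\nabla\ell(\beta^*+\Delta)-\nabla\ell(\beta^*)-H\Delta\}|\le C\{\|\Delta\|^2+(q+\log p+t)/N\}.$$

**Proof.** By (E) and the Paley–Zygmund inequality, there is $c_0>0$ with $\Pr(|v^Tx|\ge2c_0)\ge2c_0$ for all unit $v$. Choose $C_0$ with $E|v^Tx|/C_0\le c_0/8$. These two facts give the lower bound on $H$, and (E) gives the upper bound.

(1) Let $\phi(s)$ be either $\min\{(|s|/c_0-1)_+,1\}$ or $\min(|s|/C_0,1)$. Consider the supremum of $|N^{-1}\sum_a\phi(v^Tx_a)-E\phi(v^Tx)|$ over unit $v$ with $\|v\|_1\le\sqrt k$. By symmetrization and contraction, its mean is at most $C(k\log p/N)^{1/2}$. By the bounded differences inequality, it is at most $c_0/8$ with probability at least $1-e^{-cN}$.

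On these two events, each such $v$ has $|v^Tx_a|\ge c_0$ for at least $c_0N$ observations, and $|v^Tx_a|>C_0$ for at most $c_0N/4$. Apply this to the directions of $\Delta$ and $\beta$. At least $c_0N/2$ observations satisfy $c_0\|\Delta\|\le|x_a^T\Delta|\le C_0$ and $|x_a^T\beta|\le(K+1)C_0$. Taylor's theorem gives the claim with $\alpha=c_0^3\mu'\{(K+2)C_0\}/4$.

(2) By Taylor's theorem and the Cauchy–Schwarz inequality, the $k$th term is at most

$$|v_k^T\{\nabla^2\ell(\beta^*)-H\}\Delta|+\Big\{\frac1N\sum_a(v_k^Tx_a)^2\Big\}^{1/2}\Big\{\frac1N\sum_a(x_a^T\Delta)^4\Big\}^{1/2}.$$

Take a $1/2$-net of the unit vectors supported on $S$, with at most $5^q$ points. Bernstein's inequality and a union bound show that, with probability at least $1-Ce^{-t}$, the first term is at most $C\{(q+\log p+t)/N\}^{1/2}\|\Delta\|$ and the first average is at most $C$.

For a unit $v$, $|v^Tx|$ is stochastically smaller than $C(1+|G|)$ with $G$ standard normal. Gaussian concentration gives $\{\sum_a(v^Tx_a)^4\}^{1/4}\le CN^{1/4}$ with probability at least $1-e^{-3\sqrt N}$. A union bound over the net shows that the last factor is at most $C\|\Delta\|^2$. ∎

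**Lemma 4.** *Let $\|x\|_\infty\le K$ and $0<\rho=K\|\beta^+-\beta^-\|_1/2\le1/2$. There are two laws for the full data that satisfy* (A)–(C), *have logistic marginal models with coefficients $\beta^+$ and $\beta^-$, and have divergence at most $3n\rho^2$.*

**Proof.** Write $\mu^\pm=\mu(x^T\beta^\pm)$. Give each subject a sign $\omega_i$ with mean $\pm\rho$, independent of its covariates. Given $\omega_i$ and the covariates, draw the responses independently with success probabilities

$$(\mu^++\mu^-)/2+\omega_i(\mu^+-\mu^-)/(2\rho).$$

Since $|\log(\mu^+/\mu^-)|\le2\rho$, we have $|\mu^+-\mu^-|\le\rho(\mu^++\mu^-)$. The same holds for $1-\mu^\pm$, so these probabilities lie in $[0,1]$. They average to $\mu^\pm$. The two laws differ only in the distribution of the $n$ signs, so their divergence is at most $n\rho\log\{(1+\rho)/(1-\rho)\}\le3n\rho^2$. ∎

**Proof of Theorem 1.** Let $i_1,\dots,i_N$ be a uniformly random ordering of the subject labels, with label $i$ repeated $m_i$ times. At step $k$, read the next unread visit of subject $i_k$ and call it $z_k$. Shuffling cannot increase the divergence from $P^N$, so it suffices to treat $(z_1,\dots,z_N)$. By the chain rule, convexity, and $\mathrm{KL}\le\chi^2$, its divergence is at most

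$$\sum_kE\,\chi^2\{\mathcal L(z_k\mid z_{<k},i_{<k})\,\|\,P\}.$$

This conditional law has $P$-density $\sum_iw_if_i$. Here $w_i$ is the share of subject $i$ among the unread observations, and $f_i$ is the density of its next observation given its own past. Given $i_{<k}$, the $f_i$ are independent with mean 1.

By (C), $f_i=p_i(y|x)/\pi(y|x)$ with $0\le p_i\le1$ and $Ep_i=\pi$. Thus $E\int f_i^2\,dP\le d$, and the $k$th term is at most $(d-1)E\sum_iw_i^2$.

The unread labels form a random sample of size $r=N-k+1$. For $N>1$, therefore,

$$E\sum_iw_i^2=\frac1r+\frac{r-1}r\cdot\frac{\bar m-1}{N-1}\le\frac1r+\frac{\bar m-1}N.$$

Sum over $r$ and use $\sum_{r\le N}1/r\le1+\log N$. The case $N=1$ is trivial. ∎

**Proof of Theorem 2.** (1) The data after randomization form an array with kernel $\pi_\epsilon$, $\kappa=\epsilon/d$, and constant $\omega_i$. Take $u=1-\epsilon$ and $w=h=\epsilon$. It remains to bound $J$.

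Let $s_l$ indicate that subject $l$ was randomized, and let $k_l$ count its kept observations. Fix $i$ and a message $W_i$. Condition on $U$ and $(s_l)_{l\ne i}$. This cannot reduce the information, since these $s_l$ are independent of $(U,W_i)$. Put $k=k_i$ and $b_i=\sum_{l\ne i}s_lk_l$.

Shuffle the $k$ kept observations of subject $i$ together with the $b_i$ kept observations of the other randomized subjects, giving a list $Z'$. Then $Z_t$ can be generated from $Z'$ and variables independent of $(W_i,Z')$. So it suffices to bound $I(W_i;Z')$.

Let $P_0$ be the product of $\nu$ and the uniform law on responses. The $b_i$ observations are i.i.d. from $P_0$ and independent of subject $i$. Given $W_i$, the kept covariates of subject $i$ are i.i.d. from $\nu$. Its kept observations therefore have $P_0^k$-density

$$f=d^k\Pr(y_1,\dots,y_k\mid x_1,\dots,x_k,W_i).$$

The conditional density of $Z'$ is the average of $f_\varphi$ over injections $\varphi$ of $k$ items into $k+b_i$ positions, where $f_\varphi$ is $f$ evaluated at those positions.

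Let $O$ be the set of positions shared by $\varphi$ and $\varphi'$. Averaging $f_\varphi$ over uniform responses outside $O$ leaves at most $d^{|O|}$. Hence $E_0f_\varphi f_{\varphi'}\le d^{|O|}$. A uniform $\varphi'$ covers $j$ given positions with probability at most $\{k/(k+b_i)\}^j$. For independent uniform injections it follows that

$$I(W_i;Z')\le E\,\mathrm{KL}\{\mathcal L(Z'\mid W_i)\|P_0^{k+b_i}\}\le\log Ed^{|O|}\le k\log\Big\{1+\frac{(d-1)k}{k+b_i}\Big\}.$$

With $0/0=0$, we obtain

$$J\le(d-1)\sum_iE\frac{k_i^2}{k_i+b_i}=\frac{d-1}\epsilon E\frac{\sum_is_ik_i^2}{\sum_is_ik_i}\le\frac{(d-1)m}\epsilon.$$

Lemmas 1 and 2 give $F(u)\le Ldm/\epsilon^2=16d^3m/\epsilon^3$.

(2) Let $F^*(t,w)$ be the supremum of $F(t)$ over all arrays. It is at most $nm\log(1/\kappa)$.

Take $h<w$ and any messages $W=(W_1,\dots,W_n)$. Condition on $U$, remove its observations, and replace $\omega_i$ by $(\omega_i,W_i)$. The result is again an array, now with marks uniform on $[0,u+w-h]$. Given $U$, the messages are independent of each other and jointly independent of $Z_0$. Therefore

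$$\sum_iI(W_i;Z_t\mid U)\le I(W;Y_t\mid Z_0,U)\le E\,\mathrm{KL}\Big\{\mathcal L(Y_t\mid Z_0,W,U)\,\Big\|\prod\pi\Big\}\le F^*(t,w-h).$$

By Lemma 2, $\gamma(t)\le L\{m/w+F^*(t,w-h)/h\}$.

Let $\Lambda<\infty$ be the supremum of $(w-8Ls)F^*(s,w)$ over $0\le s\le u$ and $8Ls<w\le1-u$. For such $(s,w)$ and $t\le s$, choose $h=(w-8Lt)/2$. Then $F^*(t,w-h)\le\Lambda/h$, and Lemma 1 yields

$$F^*(s,w)\le\frac{Lms}w+\int_0^s\frac{4L\Lambda\,dt}{(w-8Lt)^2}\le\frac{Lms}w+\frac\Lambda{2(w-8Ls)}.$$

Since $Ls(w-8Ls)/w\le1/32$, we get $\Lambda\le m/32+\Lambda/2$, so $\Lambda\le m/16$. The assumption on $u$ gives $1-u-8Lu\ge1-129/150>1/8$. Hence $F^*(u,1-u)\le m/2$. ∎

**Proof of Corollary 1.** Apply (A.1) given $M$. For (1), take $f=t\,1(\text{failure},\,M\ge M_0)$. For (2), take $f=(T-A)_+/(2B)$. In both cases $Ee^f\le2$ under $P^M$. ∎

**Proof of Theorem 3.** We show that the failure probability is at most $C\delta$, and then rescale $\delta$. The hypotheses give $N\delta\ge1$, so the exceptional probabilities in Lemma 3, with $t=1/\delta$, are at most $C\delta$.

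*The score.* Let $\zeta=-\nabla\ell(\beta^*)$, and let $\mathcal V$ be a finite set of vectors of norm at most 1. Form the list of Theorem 2(1) with $\epsilon=1/2$, and put

$$\tilde\zeta=N^{-1}\sum_{(x,y)\in Z}x\{y-\mu(x^T\beta^*)/2-1/4\}.$$

Given the original data, $\tilde\zeta$ has mean $\zeta/4$. Under $P_{1/2}^M$ its summands are independent, centered, and sub-Gaussian. Thus $\max_{\mathcal V}(v^T\tilde\zeta)^2\le C\{\log(2|\mathcal V|)+t\}/N$ with probability at least $1-e^{-t}$ under that law. Corollary 1(2), Jensen's inequality, and Markov's inequality give

$$\Pr\Big[\max_{v\in\mathcal V}(v^T\zeta)^2>C\{\log|\mathcal V|+m/\delta\}/N\Big]\le\delta.\tag{A.9}$$

(1) Let $k=q+\lceil m/(\delta\log p)\rceil$, so that $k\log p/N\le2q\log p/N+1/(n\delta)$. Let $z$ be the Euclidean norm of the $\min(k,p)$ entries of $\zeta$ largest in absolute value. Applying (A.9) to a net of at most $(5p)^k$ sparse unit vectors gives

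$$z^2\le Ck\log p/N\le k\lambda^2/4.$$

Every other entry of $\zeta$ is then at most $\lambda/2$ in absolute value. So $|\zeta^T\Delta|\le z\|\Delta\|+\lambda\|\Delta\|_1/2$ for all $\Delta$.

Let $\Delta=\hat\beta^{(1)}-\beta^*$, scaled to length 1 if it is longer. By convexity, the objective at $\beta^*+\Delta$ is no larger than at $\beta^*$. Hence

$$0\le R(\beta^*,\Delta)\le(z+2\lambda\sqrt q)\|\Delta\|-\lambda\|\Delta\|_1/2.$$

It follows that $\|\Delta\|_1\le5\sqrt k\|\Delta\|$. Lemma 3(1), with $25k$ in place of $k$, gives $\|\Delta\|\le(z+2\lambda\sqrt q)/\alpha<1$. No scaling took place, and the bound follows.

(2) By (A.9) and a net, $\|\zeta_S\|^2\le C(q+m/\delta)/N$. By Lemma 3(1) and convexity, $\beta^o$ exists, is unique, and $\Delta^o=\beta^o-\beta^*$ satisfies $\|\Delta^o\|\le\|\zeta_S\|/\alpha<1$.

Write $\nabla\ell(\beta^o)=H\Delta^o-\zeta+e$. The left side vanishes on $S$, so $\Delta_S^o=H_{SS}^{-1}(\zeta-e)_S$. Each $\Delta_k^o$ with $k\in S$, and each $\nabla_k\ell(\beta^o)$ with $k\notin S$, therefore equals $v_k^T(\zeta-e)$ for a nonrandom $v_k$ with $\|v_k\|\le C$. By (A.9), Lemma 3(2), and $q/N\le N^{-1/2}$,

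$$\|\Delta^o\|_\infty+\|\nabla\ell(\beta^o)\|_\infty\le C\{\log p/N+1/(n\delta)\}^{1/2}\le\lambda/2.$$

In particular, $\min_S|\beta_k^o|\ge2\theta\lambda$.

Let $A_l$ be the symmetric difference of $E_l$ and $S$. Suppose $|A_{l-1}|\le q$, as holds for $l=1$. Take any $\beta$ whose objective in (4.1) is no larger than that of $\beta^o$. Let $\Delta=\beta-\beta^o$, scaled as before. Then

$$0\le R(\beta^o,\Delta)\le\lambda\|\Delta_{A_{l-1}}\|_1-\tfrac\lambda2\|\Delta_{(S\cup E_{l-1})^c}\|_1.$$

Thus $\|\Delta\|_1\le4\sqrt q\|\Delta\|$, and Lemma 3(1) gives $\|\Delta\|\le\lambda|A_{l-1}|^{1/2}/\alpha<1$. So a minimizer $\hat\beta^{(l)}$ exists and lies within this distance of $\beta^o$.

Every $k\in A_l$ has $|\hat\beta_k^{(l)}-\beta_k^o|\ge\theta\lambda$. Hence $|A_l|\le|A_{l-1}|/(\alpha\theta)^2\le|A_{l-1}|/2$. For $l\ge2+\log_2q$, the set $A_{l-1}$ is empty and $\hat\beta^{(l)}=\beta^o$. ∎

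**Proof of Theorem 4.** Let $C_1$ be a large absolute constant, and let $e_k$ denote the coordinate vectors.

Suppose $q\log p\le C_1m$, so that the rate in (1) is of order $1/n$. Apply Lemma 4 to $be_1$ and $be_2$ with $b\le1/(3K\sqrt n)$. The divergence is at most $1/3$. By Pinsker's inequality, every test errs with probability at least $1/4$ under one of the two laws. The largest such $b$ gives (1).

Otherwise $p$ is large and $q\log p/N$ dominates $1/n$. Take independent responses. Since $\mu'\le1/4$, the divergence between the laws with coefficients $\beta$ and $\beta'$ is at most

$$N\,E\{x^T(\beta-\beta')\}^2/8.\tag{A.10}$$

Form $q$ blocks of $r=\lfloor p/q\rfloor$ coordinates, and consider vectors with one entry $b$ in each block. A greedy choice gives at least $(\sqrt r/2)^q$ of them, any two differing in at least $q/2$ blocks. Their squared distances are at least $qb^2$, and their divergences from $\beta'=0$ are at most $CNqb^2$. Fano's inequality with $qb^2=c\min(1,q\log p/N)$ gives (1).

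For (2), use the two-point argument if $\log p\le C_1m$. Otherwise apply Fano's inequality to $be_1,\dots,be_p$. ∎

**Proof of Theorem 5.** (1) Choose $\epsilon>0$ with $(1-2\epsilon)^3(8+\eta)>8$, and form the list of Theorem 2(1). Let $T_k$ be the average of $x_k(2y-1)$ over the list. Select $k$ if $|T_k|>(1-2\epsilon)b/2$.

Under $P_\epsilon$, the summands are bounded, have variance at most 1, and have mean $(1-\epsilon)E\{x_k\tanh(x^T\beta^*/2)\}$. This mean is zero for $k\notin S$. For $k\in S$ it is $(1-\epsilon)\beta_k^*\{1/2+o(1)\}$ uniformly, by the mean value theorem in $x_k$ and $E(x^T\beta^*)^2=qb^2\to0$.

For $M\ge(1-2\epsilon)N$, Bernstein's inequality bounds the error probability under $P_\epsilon^M$ by

$$2p\exp\big[-\{(1-2\epsilon)^3-o(1)\}Nb^2/8\big]+2q\exp\big[-\{(1-2\epsilon)\epsilon^2-o(1)\}Nb^2/8\big].$$

This is eventually at most $\exp(-c'Nb^2)$ for some $c'>0$. By Corollary 1(1), the error probability for the dependent data is at most

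$$\frac{128m/\epsilon^3+\log2}{c'Nb^2}+\Pr\{M<(1-2\epsilon)N\},$$

which tends to 0 because $nb^2\to\infty$.

(2) Fix $q-1$ non-zero coefficients, forming $\beta'$. Place the last one uniformly among the remaining coordinates, and take independent responses. By (A.10) and Fano's inequality, the average error probability is at least

$$1-\frac{Nb^2/8+\log2}{\log(p-q+1)}\ge\frac\eta8-o(1).$$

(3) Apply Lemma 4 to two of the vectors in (2), for which $\rho=Kb$. The divergence is at most $3K^2nb^2$. By the Bretagnolle–Huber inequality, every selector errs with probability at least $\exp(-3K^2nb^2)/4$ under one of the two laws. This does not tend to 0. ∎
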